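# Lévy concentration and the best convex loss for graph Laplacian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos and Murray proved that graph Laplacian regression on an $m$-dimensional manifold converges uniformly at the rate $(\log n/n)^{1/(m+2)}$, for bounded noise and any fixed smooth loss with positive second derivative. We determine how far this can be improved by choosing the loss. On any graph whose degrees are comparable and large enough, and for any trend and noise distribution, the smallest uniform error attainable with a convex loss depends on the noise only through its Lévy concentration function $Q$, up to constants. A quantile loss attains it. On manifolds of dimension $m\ge5$ we also optimize over the graph length scale, and find that the best error $\delta$ solves $n\delta^{(m+2)/2}Q(\delta)^{(m-2)/2}\asymp\log n$. Every exponent between $1/m$ and $2/(m+2)$ occurs. In every dimension $m\geq 2$, the known rate can be squared when the noise has an atom, and no fixed nonconstant noise allows more. The lower bounds hold even if the loss is chosen with knowledge of the labels and the trend.

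## 1. Introduction

This paper gives matching upper and lower bounds for the uniform error of graph Laplacian regressors when the loss function is optimized along with the other parameters.

Suppose that labels $y_i=\mu(x_i)+\xi_i$ are observed at the vertices of a weighted graph $\Gamma$. To recover the trend $\mu$, one minimizes the sum of a graph Dirichlet energy and an empirical risk with convex loss $F$. The minimizer solves the semilinear graph PDE
$$\beta\Delta_\Gamma u+F'(u-y)=0.\tag{1.1}$$
García Trillos and Murray [6] analyzed (1.1) on the $\varepsilon$-neighborhood graph of $n$ random points of a closed $m$-dimensional manifold. They assumed a $C^2$ trend, bounded noise, and a smooth loss with $F''>0$. Using a maximum principle, they proved a uniform error bound of order $\varepsilon$ when $\beta=\varepsilon$ and $n\varepsilon^{m+2}\ge C\log n$.

Their analysis is distinctive in allowing a general loss, which they motivate as a negative log-likelihood. The resulting rate, however, is the same for every admissible loss and noise. They suggest that the assumptions on both could be weakened, and they ask about irregular trends and stochastic block models. This leads to two questions.

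1. Given a graph, a trend and a noise distribution, which convex loss has the smallest uniform error, and what is that error?
2. On a manifold, what is the best rate when $F$, $\beta$ and $\varepsilon$ are all chosen optimally?

The answers involve Lévy's concentration function
$$Q(\delta)=\max_{s\in\mathbb R}\mathbb P(s\le\xi\le s+\delta).$$
Informally, the reason is as follows. Each label enters (1.1) directly at its own vertex, so uniform accuracy limits the range of $F'$. The ability to follow the trend depends on how much $\mathbb E F'(t-\xi)$ changes when $t$ moves by $\delta$. A monotone function with range of length one can change this mean by at most $Q(\delta)$, and a step function does so.

Our contributions are the following.

- We answer the first question up to constants, for each individual trend, on all graphs satisfying a degree and resolvent condition (Theorem 2.1). The trend need not be regular, and the noise needs neither moments nor a density.
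- We show that the bound $O(\varepsilon)$ of [6] is optimal among convex losses exactly when the noise has a bounded density. The same argument treats two-block stochastic block models (Corollary 2.3).
- We answer the second question for $m\ge5$, including the logarithmic factor (Theorem 2.4). The lower bound holds for all $m\ge2$. When $m\le4$ we match it only for certain noise distributions.

Section 2 states the results and Section 3 discusses related work. Section 4 contains the proofs, apart from an approximation estimate proved in the appendix.

## 2. Set-up and main results

### 2.1. Set-up

Consider a graph on $\{1,\dots,n\}$, $n\ge3$, with symmetric weights $a_{ij}\ge0$, loops being allowed. Write
$$\omega_i=(a_{ij})_{j\le n},\qquad d_i=\sum_j a_{ij},\qquad Lv(i)=\sum_j a_{ij}(v_i-v_j).$$
Inner products and norms of vectors are unnormalized, and $\operatorname{osc}v=\max v-\min v$. The labels are $y_i=\mu_i+\xi_i$, where the $\xi_i$ are independent copies of a real random variable $\xi$.

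A *convex loss* is a proper, lower semicontinuous, convex function $F:\mathbb R\to(-\infty,\infty]$ tending to infinity at $\pm\infty$. A *regressor* for $F$ is a minimizer of
$$\tfrac12\langle u,Lu\rangle+\sum_i F(u_i-y_i).$$
Regressors exist and satisfy
$$-Lu(i)\in\partial F(u_i-y_i)\quad\text{for all }i.\tag{2.1}$$
The parameter $\beta$ has been absorbed into $F$. The *quantile losses* are the positive multiples of
$$F_\tau(t)=\max\{(1-\tau)t,-\tau t\},\qquad 0<\tau<1.$$

A general loss estimates $\mu$ only up to an additive constant; this is the modified trend of [6]. We therefore define
$$\operatorname{err}(F)=\sup\{\operatorname{osc}(u-\mu):u\text{ is a regressor for }F\}.$$
Since $\operatorname{osc}v=2\min_t\|v-t\|_\infty$, our lower bounds apply to every centering. In the upper bounds the centering is explicit.

The function $Q$ is nondecreasing, right-continuous and subadditive. For a fixed noise, a choice of units gives $Q(1)\ge1/2$. In that case
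$$Q(\delta)\ge\delta/4\quad\text{for }0<\delta\le1.\tag{2.2}$$

#### 2.1.1. The resolvent

For $q>0$ let $G_q=(q+L)^{-1}$. The matrix $qG_q$ is symmetric and stochastic. Define
$$B(q)=\|\mu-qG_q\mu\|_\infty=\|G_qL\mu\|_\infty,\qquad \Omega(q)=\sqrt{\log n}\,\max_i\|G_q\omega_i\|_2.$$
Thus $B(q)$ is the error of linear smoothing applied to noiseless labels. The quantity $\Omega(q)$ is small when weights are spread over many neighbors, since $\|G_q\omega_i\|_2\le\|\omega_i\|_2/q$.

#### 2.1.2. Geometric graphs

As in [6], let $\mathcal M\subset\mathbb R^d$ be a smooth closed $m$-dimensional manifold of volume one, which we take to be connected. Let $x_1,\dots,x_n$ be independent uniform points of $\mathcal M$, independent of the noise. The kernel $\eta:[0,\infty)\to[0,\infty)$ is Lipschitz, nonincreasing, nonzero and supported in $[0,1]$. Set
$$N=n\varepsilon^m,\qquad a(x,x')=N^{-1}\eta(|x-x'|/\varepsilon),\qquad a_{ij}=a(x_i,x_j).$$
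Then $L$ is a constant multiple of $\varepsilon^2\Delta_\Gamma$. The trend is a fixed nonconstant $\mu\in C^2(\mathcal M)$, and $\mu_i=\mu(x_i)$.

In this setting, the constants $c,C$ and the meaning of "$n$ large" depend only on $\mathcal M,\eta,\mu$. In particular, the noise distribution may vary with $n$.

### 2.2. Main results and discussion

**Theorem 2.1** (The best loss on a given graph). *Suppose that $1/K\le d_i\le K$ for all $i$. Let $\mu\in\mathbb R^n$, the noise distribution and $\delta>0$ be arbitrary.*

*(i) Let $q=Q(\delta)=\mathbb P(s\le\xi\le s+\delta)$ and $\tau=\mathbb P(\xi<s)+q/2$. Suppose that $\Omega(q)\le1/(16K)$ and $\lambda>4B(q)$. With probability at least $1-1/n$, every regressor for $\lambda F_\tau$ satisfies*
$$s-8K\lambda\le u-\mu\le s+\delta+8K\lambda.\tag{2.3}$$

*(ii) Suppose that $B(q)>25K^2(1+\Omega(q))\delta$ for some $q\ge Q(\delta)$. With probability at least $1-Q(\delta)-3/n$, every regressor for every convex loss satisfies $\operatorname{osc}(u-\mu)>\delta$.*

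When $\Omega$ is small at the relevant scales, the two parts identify the optimal error, up to constants, as
$$\inf_{\delta>0}\big\{\delta+B(Q(\delta))\big\}.$$
For symmetric unimodal noise one can take $s=-\delta/2$ and $\tau=1/2$. A multiple of the absolute loss is then optimal, whatever the likelihood, and (2.3) bounds $\|u-\mu\|_\infty$ itself.

Part (ii) covers all losses on one event because the loss can be eliminated from the equation. Call $g\in\mathbb R^n$ *$\delta$-ordered* if $\xi_j>\xi_i+\delta$ implies $g_j\ge g_i$. The key observation is short, so we prove it here.

**Proposition 2.2** (Ordering principle). *If $u$ is a regressor for a convex loss and $\operatorname{osc}(u-\mu)\le\delta$, then $Lu$ is $\delta$-ordered.*

*Proof.* If $\xi_j>\xi_i+\delta$, then $u_j-y_j<u_i-y_i$. By (2.1) and the monotonicity of $\partial F$, we get $Lu(j)\ge Lu(i)$. ∎

The optimal error becomes explicit when $L\mu$ has a single scale.

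**Corollary 2.3.** *Suppose that $Q(1)\ge1/2$, that $1/K\le d_i\le K$, and that*
$$\|\mu\|_\infty\le K,\qquad\|L\mu\|_\infty\le K\theta,\qquad\langle\mu,L\mu\rangle\ge\frac{n\theta}K,\qquad\max_{i,j}a_{ij}\le\frac{K\theta}{\log n},$$
*where $0<\theta\le\theta_0(K)$. Let $\delta(\theta)=\min\{\delta:\delta Q(\delta)\ge\theta\}$. Some deterministic quantile loss has error at most $C_K\delta(\theta)$ with probability at least $1-1/n$. With probability at least $1-Q(\delta(\theta))-3/n$, all convex losses have error at least $c_K\delta(\theta)$.*

We verify in Section 4 that the hypotheses hold with high probability in two cases:

- geometric graphs with $\varepsilon$ small and $n\varepsilon^{m+2}\ge\log n$, in any dimension, with $\theta=\varepsilon^2$;
- block models with two equal blocks, $\mu=\pm1$, and edge probabilities $p_{\rm in}\gg p_{\rm out}\ge C\log n/n$, with $\theta=p_{\rm out}/p_{\rm in}$.

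For a fixed noise, $\delta(\varepsilon^2)\asymp\varepsilon$ if and only if $Q(\delta)=O(\delta)$, that is, if and only if the noise has a bounded density. If the noise has an atom, then $\delta(\varepsilon^2)\asymp\varepsilon^2$.

We next optimize over $\varepsilon$. Put
$$\delta_n=\min\big\{\delta>0:\ n\,\delta^{(m+2)/2}Q(\delta)^{(m-2)/2}\ge\log n\big\},\qquad q_n=Q(\delta_n).\tag{2.4}$$
Let $\kappa_3(q)=q^{-1/2}$, $\kappa_4(q)=\log(e/q)$, and $\kappa_m(q)=1$ for $m\ge5$.

**Theorem 2.4** (The best loss and length scale). *In the geometric setting, suppose that $Q(1)\ge1/2$ and that $n$ is large.*

*(i) Let $m\ge2$ and $q_n\le1-1/\log n$. With probability at least $1-Cn^{-1/5}$,*
$$\operatorname{err}(F)\ge c\delta_n\quad\text{for all convex losses }F\text{ and all }\varepsilon\in(0,1].$$

*(ii) Let $m\ge3$ and $\kappa_m(q_n)\delta_n\le4q_n$; this inequality is automatic for $m\ge5$. There are deterministic $\varepsilon\asymp\sqrt{\delta_nq_n}$, $\lambda\asymp\delta_n$ and $\tau$ such that $\operatorname{err}(\lambda F_\tau)\le C\delta_n$ with probability at least $1-C/n$.*

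Every fixed nonconstant noise satisfies the condition in (i) for large $n$. By (2.2),
$$(\log n/n)^{2/(m+2)}\le\delta_n\le2(\log n/n)^{1/m}.\tag{2.5}$$
The table gives some examples, with $\ell_n=\log n/n$.

| Noise | Order of $\delta_n$ | Proved optimal for |
|---|---|---|
| Bounded density, any tails | $\ell_n^{1/m}$ | $m\ge5$ |
| Uniform on $[-1,1]$ | $\ell_n^{1/m}$ | $m\ge3$ (Remark 4.6) |
| Density $\frac\gamma2\lvert t\rvert^{\gamma-1}$ on $[-1,1]$, $0<\gamma<1$ | $\ell_n^{2/(m+2+\gamma(m-2))}$ | $m\ge4$; also $m=3$ if $\gamma<2/3$ |
| Nonconstant, with an atom | $\ell_n^{2/(m+2)}$ | $m\ge2$ (using Corollary 2.3) |
| $\mathcal N(0,\sigma^2)$ with $\ell_n^{2/(m+2)}\le\sigma\le1/2$ | $\sigma^{1/2-1/m}\ell_n^{1/m}$ | $m\ge5$ |

**Remark 2.5** (Smooth losses). The losses
$$t\mapsto h\log\big((1-\tau)e^{-\tau t/h}+\tau e^{(1-\tau)t/h}\big)$$
belong to the class considered in [6] and converge uniformly to $F_\tau$ as $h\downarrow0$. Their regressors accumulate only at regressors of the limit. Our upper bounds therefore hold within that class, with doubled constants and failure probabilities, if the loss may depend on $n$.

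**Remark 2.6** (Convexity is needed). Let $\xi=\pm1$, and let $F$ vanish on $\{-1,1\}$ and be infinite elsewhere. Suppose the graph is connected, $|\mu_i-\mu_j|<1$ on edges, and both noise values occur. A function of finite energy has the form $\mu+2k$ with $k_i\in\{0,\xi_i\}$. Every edge with $k_i\ne k_j$ costs more than it does for $\mu$. Hence $\mu$ is the unique minimizer.

## 3. Related work and comparison of techniques

### 3.1. Rates for Laplacian regularization

The closest work is [6], whose comparison with noise-dependent barriers we adapt. Our barriers are built from the resolvent, which lets us use only the monotonicity of $\partial F$.

Green, Balakrishnan and Tibshirani [10] study the quadratic loss with Gaussian noise. They prove minimax mean squared error over $H^1$ balls in dimensions at most three, and within a logarithmic factor in dimension four. Drawing on the grid results of [16], they expect the estimator to be suboptimal in higher dimensions and leave a proof for random designs open. García Trillos, Murray and Thorpe [7] obtain $L^2$ upper bounds for powers of the Laplacian, again with quadratic loss. These works fix the loss, and their rates do not reflect the local concentration of the noise.

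### 3.2. The choice of loss

Quantile regression is due to Koenker and Bassett [14]. Absolute losses are known to benefit from singular or impulsive noise; see Knight [13] for linear models and Hohage and Werner [12] for inverse problems. Feng, Kao, Xu and Samworth [5] identify the convex loss of smallest asymptotic variance in linear regression.

Here the limiting factor is the influence of a single label. The informal argument of Section 1 is thus a finite-scale version of the classical fact that the median minimizes gross-error sensitivity [11]. Our results show that this consideration determines the rate even when the model is correctly specified.

### 3.3. Homogenization

The optimal $\varepsilon$ in Theorem 2.4 usually lies below the range in which the graph Laplacian is pointwise consistent. We therefore need a corrector. Armstrong and Venkatraman [1, 2] prove optimal corrector and convergence estimates on Euclidean Poisson clouds of fixed supercritical intensity. Since we need the dependence on $N$ and the manifold setting, we give a separate proof. It follows the sensitivity method of Gloria and Otto [8]. The resolvent bounds use Nash's argument [15] and an interpolation in the spirit of [4]; see [9] for related Poincaré inequalities.

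## 4. Proofs of the main results

For an open or closed half-line $H$ and a vector $v\ge0$, set
$$\zeta_i^H=\mathbf 1_{\{\xi_i\in H\}}-\mathbb P(\xi\in H),\qquad D(v)=\sup_H|\langle v,\zeta^H\rangle|.$$

### 4.1. Estimates for the graph PDE

Let $e_i$ be the $i$th basis vector. From $(q+L)e_i=(q+d_i)e_i-\omega_i$ we obtain
$$G_qe_i=\frac{e_i+G_q\omega_i}{q+d_i}.\tag{4.1}$$
For $r\le q$ we have $G_r=(I+(q-r)G_r)G_q$. The first factor has norm at most $q/r$ on $\ell^2$ and on $\ell^\infty$, so
$$B(r)\le(q/r)B(q),\qquad\Omega(r)\le(q/r)\Omega(q).\tag{4.2}$$

**Lemma 4.1** (Barriers). *Let $q,s,\tau,\lambda$ be as in Theorem 2.1(i), without the hypothesis on $\Omega$, and put $r=q/(8K)$. Let $\zeta^+$ and $\zeta^-$ correspond to $(-\infty,s+\delta]$ and $(-\infty,s)$. If $\|G_r\zeta^\pm\|_\infty\le2K$, then (2.3) holds.*

*Proof.* Define $\phi^\pm=-G_r(L\mu+\lambda\zeta^\pm)$. Then
$$L(\mu+\phi^\pm)=-\lambda\zeta^\pm-r\phi^\pm,\qquad\|\phi^\pm\|_\infty\le8KB(q)+2K\lambda<4K\lambda.$$
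Write $Lu=-\lambda f$ with $f_i\in\partial F_\tau(u_i-y_i)$, and let $i$ maximize $u-\mu-\phi^+$. If $u_i-\mu_i>s+\delta$, then
$$f_i\ge\mathbf 1_{\{\xi_i\le s+\delta\}}-\tau=\zeta_i^++q/2.$$
Since $L$ is nonnegative at a maximum, this would give
$$0\le L(u-\mu-\phi^+)(i)\le-\lambda q/2+r\phi_i^+<0.$$
Hence $u_i-\mu_i\le s+\delta$, and so $u-\mu\le s+\delta+2\|\phi^+\|_\infty$ everywhere.

For the other inequality, consider a minimum of $u-\mu-\phi^-$ and use that $u_i-\mu_i<s$ implies $f_i\le\zeta_i^--q/2$. ∎

The next lemma says that all well-spread averages of a $\delta$-ordered vector nearly agree.

**Lemma 4.2.** *Let $g$ be $\delta$-ordered, and let $v,v'\ge0$ both have sum $M$. Then*
$$|\langle v-v',g\rangle|\le\operatorname{osc}(g)\big(MQ(\delta)+D(v)+D(v')\big).$$

*Proof.* Let $U=\{i:g_i>t\}$ be nonempty, and put $s=\min_{i\in U}\xi_i$. Then
$$\{i:\xi_i>s+\delta\}\subset U\subset\{i:\xi_i\ge s\}.$$
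The probabilities of the two half-lines differ by at most $Q(\delta)$. Therefore
$$\langle v-v',\mathbf 1_U\rangle\le MQ(\delta)+D(v)+D(v').$$
Integrate over $t\in[\min g,\max g)$, and then exchange $v$ and $v'$. ∎

### 4.2. Probabilistic estimates on a given graph

**Lemma 4.3.** *For deterministic $v\ge0$, we have $D(v)\le2\sqrt{\log n}\,\|v\|_2$ with probability at least $1-2n^{-3}$.*

*Proof.* By taking complements, it suffices to treat left half-lines. Write $\xi_j$ as a nondecreasing function of a uniform variable $U_j\in(0,1)$. For a left half-line $H$ of probability $p$,
$$\{U_j<p\}\subset\{\xi_j\in H\}\subset\{U_j\le p\}.$$
By Hoeffding's inequality, with probability at least $1-2n^{-3}$,
$$\Big|\sum_jv_j\big(\mathbf 1_{\{U_j\le k/n\}}-k/n\big)\Big|\le\sqrt{2\log n}\,\|v\|_2\quad\text{for all }0\le k\le n.$$
Passing to intermediate values of $p$ costs at most $\|v\|_1/n\le\|v\|_2/\sqrt n$. ∎

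Together with (4.1), this shows that for each fixed $q$, with probability at least $1-1/n$,
$$\max_iD(G_qe_i)\le K(1+2\Omega(q)).\tag{4.3}$$

*Proof of Theorem 2.1.* (i) Let $r=q/(8K)$. By (4.2), $\Omega(r)\le1/2$. Apply (4.3) at $r$, and then Lemma 4.1.

(ii) Put $h=L\mu$. This vector has sum zero, and it is nonzero because $B(q)>0$. After changing all signs if necessary, the set
$$J=\{j:h_j\le(\max h+\min h)/2\}$$
has at least $n/2$ elements. Fix a maximizer $i$ of $h$, so that $i\notin J$, and let $T=\max_{j\in J}\xi_j$. Exchangeability gives $\mathbb P(\xi_i>T)\le2/n$, and independence gives $\mathbb P(T-\delta\le\xi_i\le T)\le Q(\delta)$. So with the stated probability, both $T>\xi_i+\delta$ and (4.3) hold.

On this event, suppose that some regressor has $\operatorname{osc}(u-\mu)\le\delta$. Then $\|Lu-h\|_\infty\le K\delta$. By Proposition 2.2, $Lu(i)\le Lu(j)$ for some $j\in J$. Thus $\operatorname{osc}h\le4K\delta$ and $\operatorname{osc}Lu\le6K\delta$.

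Apply Lemma 4.2 to $g=Lu$ and any two rows of $G_q$, each of which has sum $1/q$. This gives
$$\operatorname{osc}(G_qLu)\le6K\delta\big(1+2K(1+2\Omega(q))\big).$$
The entries of $G_qLu$ sum to zero, so the same bound holds for $\|G_qLu\|_\infty$. Moreover,
$$\|G_qL(u-\mu)\|_\infty=\|(I-qG_q)(u-\mu)\|_\infty\le\delta.$$
Adding the two bounds yields $B(q)\le25K^2(1+\Omega(q))\delta$, a contradiction. ∎

*Proof of Corollary 2.3.* The hypotheses give $\Omega(q)\le K\sqrt\theta/q$ and $B(q)\le K\theta/q$. They also give
$$nKqB(q)\ge q\langle\mu,G_qL\mu\rangle=\langle qG_q\mu,L\mu\rangle\ge n\theta/K-nK\theta B(q),$$
so $B(q)\ge\theta/(K^2(q+\theta))$. By (2.2), $\delta(\theta)\le2\sqrt\theta$.

For the upper bound take $\delta=A\delta(\theta)$ with $A=1024K^4$, which is at most one when $\theta_0$ is small. Then $q=Q(\delta)$ satisfies $q^2\ge\delta Q(\delta(\theta))/4\ge A\theta/4$. Hence $\Omega(q)\le1/(16K)$ and $B(q)\le K\delta(\theta)$, and Theorem 2.1(i) applies.

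For the lower bound take $\delta=c\delta(\theta)$ with $c\le1/2$, and $q=\max\{Q(\delta),\sqrt\theta\}$. Then $\Omega(q)\le K$. The minimality of $\delta(\theta)$, tested at $\delta(\theta)/2$, together with $\delta(\theta)\le2\sqrt\theta$, gives $\delta q\le2c\theta$. Thus $B(q)\ge\delta/(4cK^2)$, and Theorem 2.1(ii) applies for small $c$. ∎

We now check the two examples. In the block model, divide the adjacency matrix by $np_{\rm in}$. Chernoff's inequality gives $d_i\asymp1$ and $\mu_iL\mu(i)\asymp\theta$ for all $i$.

In the geometric case, $d_i\asymp1$ by Chernoff's inequality, and $a_{ij}\le C/N\le C\varepsilon^2/\log n$. As in the pointwise consistency proof of [6], Taylor's formula and Bernstein's inequality give
$$\|L\mu\|_\infty\le C\big(\varepsilon^2+\varepsilon\sqrt{\log n/N}\big)\le C\varepsilon^2.$$
The lower bound on $\langle\mu,L\mu\rangle$ is Lemma 4.4(b) below, whose proof also works for $m=1$.

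### 4.3. Probabilistic estimates on geometric graphs

Let $m\ge2$. For a small constant $c_0$, set
$$\varepsilon_0=(c_0\log n/n)^{1/m},\qquad\varepsilon_1=n^{-2/(5m)},\qquad k=\lceil\log^3n\rceil.$$
Fix a grid of mesh $n^{-4}$ in $[\varepsilon_0,1]$ starting at $\varepsilon_0$. Since $|\partial_\varepsilon a_{ij}|\le C/(N\varepsilon)\le Cn$, rounding $\varepsilon$ down to the grid changes each entry of $L\mu$ by at most $Cn^{-2}$.

**Lemma 4.4.** *If $c_0$ is small enough, then with probability at least $1-Cn^{-1/5}$ the following hold.*

*(a) At least $k$ vertices are isolated when $\varepsilon=\varepsilon_0$.*

*(b) For all $\varepsilon\in[\varepsilon_0,1]$, we have $\max_id_i\le C$ and $\langle\mu,L\mu\rangle\ge cn\varepsilon^2$.*

*(c) For all $\varepsilon\in[\varepsilon_0,\varepsilon_1]$, more than $2k$ vertices satisfy $|L\mu(i)|\ge c\varepsilon\sqrt{\log n/N}$.*

*Proof.* Choose a nonempty open set $W$ on which $|\nabla\mu|\ge c$. For $x\in W$, $\varepsilon\le1$ and $p\in\{1,2\}$,
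$$\int_{\mathcal M}\eta(|x-x'|/\varepsilon)^p(\mu(x)-\mu(x'))^2\,dx'\asymp\varepsilon^{m+2}.\tag{4.4}$$

For (b), note that $\varepsilon^ma_{ij}$ is nondecreasing in $\varepsilon$, so it suffices to treat $O(\log n)$ dyadic values. The degree bound follows from the binomial upper tail. The quantity $n^{-1}\langle\mu,L\mu\rangle$ is a multiple of a U-statistic. Its mean is at least $c\varepsilon^2$ by (4.4), and its variance is at most $C\varepsilon^4(n^{-1}+n^{-2}\varepsilon^{-m})\le C\varepsilon^4/n$. Chebyshev's inequality finishes (b).

For (a) and (c), condition on the first $n_1=\lfloor n^{1/10}\rfloor$ points. With probability at least $1-Cn^{-1/5}$, they are pairwise more than $2\varepsilon_1$ apart and at least $cn_1$ of them lie in $W$. Call the latter points *centers*.

Replace the other $n-n_1$ points by a Poisson process of intensity $n-n_1$. The probability of any event in the original model is at most $C\sqrt n$ times its probability in the new one. The neighborhoods of the centers are now independent. At scale $\varepsilon_0$, each center is isolated with probability at least $n^{-Cc_0}\ge n^{-1/20}$.

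Fix a grid value $\varepsilon\le\varepsilon_1$ and a center $x_i$. Split the process into $l=\lfloor c_0\log n\rfloor\le N$ independent processes of equal intensity, and let $Y$ be the contribution of one of them to $L\mu(i)$. By (4.4), this compound Poisson variable has variance $\sigma^2\asymp\varepsilon^2/(Nl)$. Its jumps are at most $C\varepsilon/N\le C\sigma$, so $\mathbb E(Y-\mathbb EY)^4\le C\sigma^4$.

By Hölder's inequality, the positive and negative parts of $Y-\mathbb EY$ both have mean at least $c\sigma$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\pm(Y-\mathbb EY)\ge c_1\sigma\big)\ge c_1$$
for either sign, with $c_1$ independent of $c_0$. Choose the sign of $\mathbb EY$ in all $l$ pieces. It follows that
$$|L\mu(i)|\ge c_1l\sigma\ge c\varepsilon\sqrt{\log n/N}$$
with probability at least $c_1^l\ge n^{-1/20}$, if $c_0$ is small.

In both cases, Chernoff's inequality shows that more than $2k$ centers succeed, except with probability $\exp(-cn^{1/20})$. This absorbs the factor $C\sqrt n$ and the union bound over the grid. The rounding error is negligible because $\varepsilon\sqrt{\log n/N}\ge n^{-1/2}$. ∎

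*Proof of Theorem 2.4(i).* Condition on points satisfying Lemma 4.4.

*Step 1: the event for the noise.* Let $t$ be the smallest number with $\mathbb P(\xi\le t)\ge1/(2\log n)$. Call a vertex *low* if $\xi_i\le t$ and *high* if $\xi_i>t+\delta_n$. Since $q_n\le1-1/\log n$, each type has probability at least $1/(2\log n)$. A prescribed set of $k$ vertices therefore contains both types, except with probability $2\exp(-\frac12\log^2n)$.

We require this of one set of $k$ isolated vertices. For every grid value, we also require it of the $k$ vertices with the largest values of $L\mu$ and of the $k$ vertices with the smallest.

Let $\mu^0=\mu-n^{-1}\sum_i\mu_i$. By Lemma 4.3 we may further require that its positive and negative parts satisfy $D(\mu^0_\pm)\le C\sqrt{n\log n}$. All these requirements hold with probability at least $1-C/n$. The rest of the proof is deterministic.

*Step 2: small length scales.* If $\varepsilon\le\varepsilon_0$, there are an isolated low vertex and an isolated high vertex. Every convex loss has a regressor for which $u-y$ equals the same minimizer of $F$ at both. Hence $\operatorname{err}(F)>\delta_n$.

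*Step 3: a lower bound on $\varepsilon$.* Let $\varepsilon>\varepsilon_0$, and suppose that a regressor satisfies $\operatorname{osc}(u-\mu)\le\delta:=c_*\delta_n$, with $c_*\le1/2$. The constants below do not depend on $c_*$. By (2.5), $k/n\le\delta$ for large $n$.

Put $h=L\mu$. Then $\|h\|_\infty\le C\varepsilon$ and $\|Lu-h\|_\infty\le C\delta$. Let $E$ be the union of the two extreme sets from Step 1 for the rounded value of $\varepsilon$. The upper set contains a low vertex $i$, and the lower set contains a high vertex $j$. Proposition 2.2 gives $h_i-h_j\le C\delta$.

Outside $E$, the values of $h$ thus lie in an interval of length $C\delta$. Since $\sum_ih_i=0$, their average is $O(k/n)$. We conclude that
$$|h|+|Lu|\le C_1\delta\quad\text{outside }E.\tag{4.5}$$

By Lemma 4.4(b), $cn\varepsilon^2\le\langle\mu,h\rangle\le Cn\delta$. With (2.5), this gives $\varepsilon\le\varepsilon_1$. Lemma 4.4(c) now applies, and since $|E|\le2k$,
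$$\log n\le Cn\delta^2\varepsilon^{m-2}.\tag{4.6}$$

*Step 4: an upper bound on $\varepsilon$.* Enlarge $C_1$ so that $\|Lu-h\|_\infty\le C_1\delta$, and let $g$ be the truncation of $Lu$ to $[-C_1\delta,C_1\delta]$. Then $g$ is $\delta$-ordered. By (4.5) it equals $Lu$ outside $E$, and on $E$ we have $|Lu-g|\le|h|\le C\varepsilon$.

By the symmetry of $L$,
$$\langle\mu,L\mu\rangle=\langle\mu^0,g\rangle+\langle\mu^0,Lu-g\rangle-\langle u-\mu,h\rangle.$$
Bound the first term by Lemma 4.2 with $v=\mu^0_+$ and $v'=\mu^0_-$. The second term is at most $Ck\varepsilon\le Cn\delta\varepsilon$. The third is at most $Cn\delta\varepsilon$, because $h$ has sum zero. Hence
$$\varepsilon^2\le C\delta\big(Q(\delta)+\sqrt{\log n/n}+\varepsilon\big).$$
By (4.6), $\sqrt{\log n/n}\le C\delta$. Young's inequality and (2.2) then give
$$\varepsilon^2\le C\delta Q(\delta).\tag{4.7}$$

Insert (4.7) into (4.6), and use that $\delta_n/2$ fails the inequality in (2.4). We obtain
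$$\log n\le Cn\delta^{(m+2)/2}Q(\delta)^{(m-2)/2}\le C(2c_*)^{(m+2)/2}\log n.$$
This is impossible when $c_*$ is small. ∎

The upper bound needs the following estimates, which involve no label noise. They are proved in the appendix.

**Proposition 4.5.** *Let $m\ge3$. There are constants $c_2,C_2>0$ such that, if $N\ge C_2\log n$, $q\le1$ and $\varepsilon\le c_2q$, then with probability at least $1-C/n$,*
$$d_i\asymp1\ \text{ for all }i,\qquad\Omega(q)^2\le C\frac{\kappa_m(q)\log n}N,\qquad B(q)\le C\Big(\frac{\varepsilon^2}q+\varepsilon\sqrt{\frac{\log n}N}\Big).$$

*Proof of Theorem 2.4(ii).* For a large constant $A$, set
$$\delta=A\delta_n,\qquad q=Q(\delta),\qquad\varepsilon=\tfrac12c_2\sqrt{\delta q}.$$
Subadditivity gives $q_n\le q\le2Aq_n$, and (2.2) gives $\varepsilon\le c_2q$. By (2.4), with constants independent of $A$,
$$\frac N{\log n}\ge cA^{m/2}\frac{q_n}{\delta_n}\ge\frac c4A^{m/2}\kappa_m(q),\qquad\frac{\varepsilon^2\log n}N\le C\delta_n^2.$$
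For large $A$, Proposition 4.5 applies and yields $\Omega(q)^2\le CA^{-m/2}$ and $B(q)\le C\delta$. Fix $A$ large enough for Theorem 2.1(i). Apply that theorem conditionally on the points, with $\lambda$ a large multiple of $\delta$. ∎

**Remark 4.6.** For uniform noise on $[-1,1]$ and $m\in\{3,4\}$, keep these parameters and take $s=-1$. We still have $N\ge cA^{m/2}\log n$ and $B(q)\le C\delta$. Now $\zeta^-=0$ and $\operatorname{Var}\zeta_i^+\le q$. With $r=q/(8K)$, formulas (4.1) and (A.2) and the Cauchy–Schwarz inequality give $\|G_r\omega_i\|_\infty\le C/N$. By Bernstein's inequality, with probability at least $1-1/n$,
$$\max_i|\langle G_r\omega_i,\zeta^+\rangle|\le C\sqrt{q\kappa_m(q)\log n/N}+C\log n/N\le1$$
for large $A$. By (4.1), Lemma 4.1 applies, and the error is again $O(\delta_n)$.

## Appendix A. Proof of Proposition 4.5

Throughout, $m\ge3$, $\varepsilon$ is small, $N\ge C_2\log n$, and $\varepsilon^2\le q\le1$. We work on both $\mathcal M$ and the flat torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. On the torus, the weights are defined using the flat distance.

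### A.1. Resolvent bounds

Choose $\ell\asymp\varepsilon$ with $1/\ell$ an integer. Partition the torus into cubes of side $\ell$, and partition $\mathcal M$ into the Voronoi cells of a maximal $\ell$-separated set. Denote the cells by $V_\alpha$. Take $\ell/\varepsilon$ so small that cells have diameter at most $\varepsilon$, and that $a\ge c/N$ between points of equal or touching cells.

A finite set $X$ is *regular* if every cell contains between $\frac12n\operatorname{vol}(V_\alpha)$ and $2n\operatorname{vol}(V_\alpha)$ of its points. For large $C_2$, a uniform sample of size $n$ is regular with probability at least $1-n^{-5}$.

For $f:X\to\mathbb R$, let $f_\alpha$ be its mean over $X\cap V_\alpha$. Let $X_\alpha$ consist of the points of $X$ within $2\varepsilon$ of $V_\alpha$. For any point $z$ of the space, put $\omega_z=a(z,\cdot)|_X$ and $d(z)=\|\omega_z\|_1$.

**Lemma A.1.** *If $X$ is regular, then $d(z)\asymp1$ and*
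$$\sum_\alpha\sum_{x\in X_\alpha}(f(x)-f_\alpha)^2\le C\langle f,Lf\rangle,\tag{A.1}$$
$$\langle\omega_z,G_q\omega_z\rangle\le C/N,\qquad\|G_q\omega_z\|_2^2\le C\kappa_m(q)/N.\tag{A.2}$$

*Proof.* The degree bound follows by counting cells. The energy of the edges between equal or touching cells $V_\alpha,V_{\alpha'}$ is at least
$$c\sum_{x\in X\cap V_\alpha}(f(x)-f_\alpha)^2+cN(f_\alpha-f_{\alpha'})^2.$$
Cells within distance $2\varepsilon$ are joined by a chain of boundedly many touching cells. Summing along these chains gives (A.1).

Take a partition of unity $\varphi_\alpha$ with $\varphi_\alpha$ supported within $\varepsilon/2$ of $V_\alpha$ and $|\nabla\varphi_\alpha|\le C/\varepsilon$. By regularity and (A.1), the function $\tilde f=\sum_\alpha f_\alpha\varphi_\alpha$ satisfies
$$n\varepsilon^2\!\int|\nabla\tilde f|^2\le C\langle f,Lf\rangle,\qquad n\!\int|\tilde f|\le C\|f\|_1,\qquad\|f\|_2^2\le Cn\!\int\tilde f^2+C\langle f,Lf\rangle.$$
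The heat kernel of a closed manifold is at most $Ct^{-m/2}$ for $t\le1$. By the spectral theorem,
$$\int\tilde f^2\le t\int|\nabla\tilde f|^2+Ct^{-m/2}\Big(\int|\tilde f|\Big)^2.$$
Taking $t=T\varepsilon^2$, we find
$$\|f\|_2^2\le CT\langle f,Lf\rangle+CN^{-1}T^{-m/2}\|f\|_1^2\qquad(1\le T\le\varepsilon^{-2}).$$

Apply this to $f=e^{-tL/2}\omega_z$. The function $H(t)=N\langle\omega_z,e^{-tL}\omega_z\rangle$ then satisfies
$$H(0)\le C_0,\qquad H\le C_0(-TH'+T^{-m/2}).$$
Choose $T(t)=\min\{1+t/(2mC_0),\varepsilon^{-2}\}$. Wherever $HT^{m/2}\ge2C_0$, we have $H'/H\le-1/(2C_0T)$, while $(\log T^{m/2})'\le1/(4C_0T)$. Hence $HT^{m/2}$ never exceeds $2C_0$, and
$$H(t)\le C\big((1+t)^{-m/2}+\varepsilon^m\big).$$
Integrating against $e^{-qt}$ and $te^{-qt}$, and using $\varepsilon^2\le q$, proves (A.2). ∎

This proves the first two assertions of Proposition 4.5.

### A.2. The corrector on the torus

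For a finite set $X\subset\mathbb T^m$, define $\chi:\mathbb T^m\to\mathbb R^m$ by
$$q\chi(z)+\sum_{x\in X}a(z,x)\psi(z,x)=0,\qquad\psi(z,x)=\chi(z)-\chi(x)+(z-x),\tag{A.3}$$
where $z-x$ is the shortest displacement. The equations at $z\in X$ have a unique solution, which then determines $\chi$ everywhere.

**Lemma A.2.** *For a uniform sample of size $n$, we have $\sup|\chi|\le C\varepsilon\sqrt{\log n/N}$ with probability at least $1-Cn^{-3}$.*

We use the following consequence of [3, Theorem 2]. Let $Z$ be a bounded function of finitely many independent variables. Let $Z_k'$ be obtained by resampling the $k$th variable, and put $V=\sum_k\mathbb E'(Z-Z_k')^2$, where $\mathbb E'$ averages over the resampling. Then
$$\|Z-\mathbb EZ\|_{L^p}\le4\sqrt p\,\|\sqrt V\|_{L^p}\qquad(p\ge2).\tag{A.4}$$

*Proof of Lemma A.2.* It suffices to treat one component, which we again call $\chi$.

*Step 1: reduction to regular sets.* Reflection about $z$ shows that $\mathbb E\chi(z)=0$. For any set of at most $2n$ points, the maximum principle gives $\sup|\chi|\le Cn^2$.

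Generate the sample as follows. Draw $n$ independent uniform cell labels, and draw an independent sequence of uniform points in each cell. If the label $\alpha$ occurs $n_\alpha$ times, keep the first $n_\alpha$ points of that cell.

Now put $\nu=n\ell^m$ and replace $n_\alpha$ by the nearest integer in $[\nu/2,2\nu]$. The resulting set $X$ is always regular, and it equals the sample with probability at least $1-n^{-5}$. From now on we use this set. Its corrector satisfies $|\mathbb E\chi(z)|\le Cn^{-3}$.

*Step 2: sensitivity.* Resampling one variable produces a regular set $X'$ by deleting at most one point and adding at most one. For $w\in X\triangle X'$, let $\sigma_w=1$ if $w$ is added and $\sigma_w=-1$ if it is deleted. Let $\alpha(w)$ be the cell of $w$. Primes refer to $X'$. Set
$$\Lambda=\varepsilon+\sup|\chi|,\qquad R(z)=\sum_w\sigma_wa(z,w)\psi'(z,w).$$
Fix $z$ and let $g=G_q\omega_z$, computed on $X$. Subtracting the two versions of (A.3) gives
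$$(q+d(z))(\chi-\chi')(z)=R(z)+\langle g,R\rangle.\tag{A.5}$$

By antisymmetry of $\psi'$, the primed equation at $w$ reads
$$\sum_{x\in X}a(x,w)\psi'(x,w)=q\chi'(w)+R(w).$$
Consequently,
$$\langle g,R\rangle=\sum_w\sigma_w\Big[\sum_{x\in X}a(x,w)\psi'(x,w)\big(g(x)-g_{\alpha(w)}\big)+qg_{\alpha(w)}\chi'(w)+g_{\alpha(w)}R(w)\Big].$$
The terms containing $R(w)$ vanish if only one point changes. If two points $w,\tilde w$ change, these terms sum to
$$-a(w,\tilde w)\psi'(w,\tilde w)\big(g_{\alpha(w)}-g_{\alpha(\tilde w)}\big).$$
When this is nonzero, $X\cap V_{\alpha(\tilde w)}\subset X_{\alpha(w)}$. Since $|\psi'|\le2\Lambda'$ on edges, (A.5) yields
$$|(\chi-\chi')(z)|\le C\Lambda'\sum_wb_{\alpha(w)},\tag{A.6}$$
where
$$b_\alpha=\frac1N\sum_{x\in X_\alpha}|g(x)-g_\alpha|+qg_\alpha+\frac1N\mathbf 1_{\{\operatorname{dist}(z,V_\alpha)\le\varepsilon\}}.$$
These numbers depend only on $X$ and $z$. By the Cauchy–Schwarz inequality and Lemma A.1,
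$$N\sum_\alpha b_\alpha^2\le C\big(\langle g,(q+L)g\rangle+N^{-1}\big)\le C/N.\tag{A.7}$$
In particular $b_\alpha\le C/N$. Taking the supremum over $z$ in (A.6) shows that $\Lambda'\le2\Lambda$.

*Step 3: concentration.* At most $2\nu$ position variables matter in each cell. Resampling a label equal to $\alpha$ deletes a point only if $n_\alpha\le2\nu$, so at most $2\nu$ labels can cause a deletion from that cell. Each of the $n$ resampled labels equals $\alpha$ with probability $\nu/n$.

For $Z=\chi(z)$, (A.6) and (A.7) therefore give
$$V\le C\Lambda^2\nu\sum_\alpha b_\alpha^2\le C\Lambda^2/N.$$
Differentiating (A.3) shows that $\chi$ has Lipschitz constant at most $C\Lambda/\varepsilon$. Apply (A.4) with $p=\lceil\log n\rceil$ on a net of mesh $\varepsilon/n$. The net has at most $Cn^{m+1}$ points, so taking the maximum costs only a constant factor in $L^p$. Thus
$$\big\|\sup|\chi|\big\|_{L^p}\le C\sqrt{\log n/N}\,\Big(\varepsilon+\big\|\sup|\chi|\big\|_{L^p}\Big).$$
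For large $C_2$ the last term can be absorbed on the left. Markov's inequality completes the proof. ∎

### A.3. The approximation error on the manifold

Fix $i$, condition on $x_i$, and write $\rho(x)=|x-x_i|$. Near $x_i$, represent $\mathcal M$ as a graph over its tangent space, with coordinate $t\in\mathbb R^m$. The volume density satisfies $J=1+O(|t|^2)$ and $\nabla J=O(|t|)$. The chart
$$\Psi=\Big(\int_0^{t_1}J(s,t_2,\dots,t_m)\,ds,\ t_2,\dots,t_m\Big)$$
preserves volume, and its derivative in $t$ is $I+O(|t|^2)$. Hence, on $U=\{\rho<5r_0\}$ for a small $r_0$ independent of $x_i$,
$$|\Psi(x)-\Psi(x')|=|x-x'|\big(1+O(\rho(x)^2+\rho(x')^2)\big).\tag{A.8}$$

Regard $\Psi(U)$ as a subset of $\mathbb T^m$. Set $z_j=\Psi(x_j)$ if $x_j\in U$, and otherwise draw $z_j$ independently and uniformly from $\mathbb T^m\setminus\Psi(U)$. Then $z_i=0$, and the other $z_j$ are independent and uniform. Let $\chi$ be their corrector.

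The quantity $\sup|\chi|$ is invariant under translations of the configuration, so Lemma A.2 applies. Thus, with probability at least $1-Cn^{-3}$, the sample on $\mathcal M$ is regular and
$$\sup|\chi|\le b:=C\varepsilon\sqrt{\log n/N}\le\varepsilon.$$
We work on this event.

Let $\vartheta$ be a Lipschitz cutoff equal to one on $[0,2r_0]$ and to zero on $[3r_0,\infty)$. Write $\rho_j=\rho(x_j)$ and define corrected coordinates
$$v_j=\vartheta(\rho_j)\big(z_j+\chi(z_j)\big)\in\mathbb R^m.$$
Then $|v_j-v_l|\le C\varepsilon$ whenever $|x_j-x_l|\le2\varepsilon$. We claim that
$$|Lv(j)|\le qb+C\varepsilon(\rho_j^2+\varepsilon^2)\quad\text{for all }j.\tag{A.9}$$
If $\rho_j>r_0$, this follows from $|Lv|\le C\varepsilon$. If $\rho_j\le r_0$, then by (A.8) the manifold and torus weights at $j$ differ by at most
$$CN^{-1}(\rho_j^2+\varepsilon^2)\mathbf 1_{\{|x_j-x_l|\le2\varepsilon\}}.$$
The torus Laplacian of $v$ at $j$ equals $-q\chi(z_j)$ by (A.3), so (A.9) follows.

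Write $\mathcal A(f)=qG_qf(i)$. This is an average against a probability vector, and
$$\mathcal A(f)=f_i-q^{-1}\mathcal A(Lf).\tag{A.10}$$
We first bound $M=\mathcal A(\rho^2)$, using $f=|v|^2+(\rho-r_0)_+$. We have $\rho^2\le C(f+b^2)$ and $f_i\le b^2$. Moreover,
$$L|v|^2(j)=2v_j\cdot Lv(j)-\sum_la_{jl}|v_j-v_l|^2.$$
The vector $L(\rho-r_0)_+$ is $O(\varepsilon)$ and vanishes where $\rho\le r_0-\varepsilon$. With (A.9), this gives $|Lf|\le C(qb+\varepsilon^2+\varepsilon\rho^2)$. By (A.10),
$$M\le C(b+\varepsilon^2/q)+C(\varepsilon/q)M.$$
Since $\varepsilon\le c_2q$, a small choice of $c_2$ gives $M\le C(b+\varepsilon^2/q)$.

Next, (A.9) and (A.10) give
$$|\mathcal A(v)|\le2b+C(\varepsilon/q)(M+\varepsilon^2)\le C(b+\varepsilon^2/q).$$
By Taylor's formula, $|\mu_j-\mu_i-\nabla\mu(x_i)\cdot v_j|\le C(\rho_j^2+b)$ for all $j$. Averaging, we obtain
$$|qG_q\mu(i)-\mu_i|\le C(b+\varepsilon^2/q).$$
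A union bound over $i$ completes the proof of Proposition 4.5. ∎
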